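\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\rank}{rank}

\title[Rank Bounds for AUC Consistency]{How Many Factors Make Surrogate AUC Optimisation Consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recommendation systems are often trained by minimising a convex pairwise surrogate of the Area Under the ROC Curve (AUC) over matrix factorisations. These surrogates are consistent when the scores are unconstrained. We ask how many factors are needed before a global minimiser comes within $\epsilon$ of the best AUC attainable with $k$ factors. Each user has an arbitrary distribution of positive items, and negative items are uniform over the catalogue. For the square, square hinge and logistic losses we show that some rank always suffices which is bounded independently of the numbers of users and items. The bound is a tower of exponentials of height polynomial in $1/\epsilon$. For the square loss we prove that such a tower is necessary, already when $k$ is an absolute constant and the rank and regularisation are tuned optimally. For the square hinge and logistic losses we prove a doubly exponential lower bound. For all three losses, every rank and regularisation parameter fixed in advance loses a constant amount of AUC on some instance.
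\end{abstract}

\maketitle

\section{Introduction}

In implicit recommendation one observes which items each user has chosen and must order the catalogue for that user. A standard measure of such an ordering is the \emph{Area Under the ROC Curve} (AUC), the probability that a positive item is placed above a negative one. The AUC is a discontinuous function of the scores. Bayesian Personalised Ranking (BPR, \cite{rendle}) and the MFAUC framework of Dhanjal, Cl\'emen\c{c}on and Gaudel \cite{dcg} therefore minimise a smooth pairwise loss over a low rank score matrix.

The first theoretical question raised in \cite{dcg} is whether this substitution yields a good AUC. The answer given there is that the losses are consistent when one minimises over all scoring functions. With $m$ users and $n$ items this can take $\min(m,n)$ factors, at which point nothing is shared between users. Under a rank constraint the best matrix for the surrogate and the best matrix for the AUC may differ. The usual remedy is to try larger ranks and several regularisation parameters, and to keep the model with the best AUC. We study how far this search must go.

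Suppose that we wish to match, up to $\epsilon$, the best AUC of a factorisation of rank $k$. We allow each user any distribution of positive items, draw negatives uniformly, and consider global minimisers for the three convex losses of \cite{dcg}. These are the square loss, the square hinge loss and the logistic loss, the last being the loss of BPR. We prove the following.
\begin{enumerate}
\item The search succeeds at a rank whose bound does not depend on $m$, $n$ or the distributions. The bound is a tower of exponentials of height $O(\epsilon^{-11})$ with $k$ at the top. No margin or norm condition is placed on the competing factorisation (Theorem \ref{thm:upper}).
\item For the square loss the tower is unavoidable. There are absolute constants $k_0$ and $c_1>0$ and, for small $\epsilon$, an instance on which all ranks up to a tower of height $\lfloor\epsilon^{-c_1}\rfloor$, with any regularisation, lose at least $\epsilon$ against rank $k_0$. For the other two losses the same holds up to rank $2^{2^{\epsilon^{-c_1}}}$ (Theorem \ref{thm:lower}).
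\item No single choice of rank and regularisation works on all instances, however large the rank (Theorem \ref{thm:lower}).
\end{enumerate}
The lower bounds hold with unlimited data and exact optimisation, so they are properties of the objective itself. They are worst-case and asymptotic, and our constant $c_1$ is extremely small. To our knowledge this is the first tower-type lower bound for surrogate risk minimisation.

The next section sets out the objective. Section \ref{sec:upper} proves consistency at bounded rank and Section \ref{sec:lower} proves the lower bounds. We then review related work and close with some open questions.

\textbf{Notation}: The indicator function is $\I(\cdot)$ and $\sgn(0)=0$. Inner products and norms of $m\times n$ matrices are normalised. Thus $\ip{A}{B}$ is the mean of $A_{ij}B_{ij}$, and $\|A\|_1$, $\|A\|_2$ are the mean absolute and root mean square entries. The norms $\|A\|_\op$ and $\|A\|_*$ are the spectral and trace norms divided by $\sqrt{mn}$. Hence $|\ip AB|\le\|A\|_\op\|B\|_*$ and $\|A\|_2\le\|A\|_*\le\sqrt{\rank A}\,\|A\|_2$. We set $\tow(0,x)=x$, $\tow(h+1,x)=2^{\tow(h,x)}$ and $\tow(h)=\tow(h,1)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

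\section{Surrogate AUC Optimisation}\label{sec:setup}

An \emph{instance} consists of $m$ users, $n$ items and a distribution $P_i$ over the items for each user $i$. The $P_i$ may be population or empirical distributions. A positive item $p$ is drawn from $P_i$ and a negative item $q$ is drawn independently from the uniform distribution $Q$. (In \cite{dcg} a user's relevant items are excluded from the negatives; we sample from the whole catalogue.) For a score matrix $S\in\mathbb{R}^{m\times n}$ let
\[
\AUC(S)=\frac1m\sum_{i=1}^m\E_{p\sim P_i,\,q\sim Q}\Big[\I(S_{ip}>S_{iq})+\tfrac12\I(S_{ip}=S_{iq})\Big],
\]
and let $\AUC_k^*$ be its maximum over matrices of rank at most $k$.

Given a loss $L$, the risk of user $i$ is $R_i(S)=\E_{p\sim P_i,\,q\sim Q}L(S_{ip}-S_{iq})$, and $R(S)$ is its mean over users. As in \cite{dcg}, one takes $S=UV^T$ with $K$ factors and adds the penalty $\frac\lambda2(\frac1m\|U\|_F^2+\frac1n\|V\|_F^2)$, where $\lambda\ge0$. Minimising the penalty over the factorisations of $S$ gives $\lambda\|S\|_*$ \cite{srj}, so the problem is
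\begin{equation}\label{eq:obj}
\min\ \theta_\lambda(S)=R(S)+\lambda\|S\|_*\quad\mbox{s.t.}\quad\rank S\le K.
\end{equation}
Unless stated otherwise, $L$ is one of
\[
\begin{array}{ll}
L(x)=\frac12(1-x)^2&\mbox{square}\\[2pt]
L(x)=\frac12\max(0,1-x)^2&\mbox{square hinge}\\[2pt]
L(x)=\ln(1+e^{-2x})&\mbox{logistic.}
\end{array}
\]
A different slope in the logistic loss only rescales $S$ and $\lambda$. Each loss is convex and nonnegative, with $L(0)\le1$, $L'(0)=-1$ and a $1$-Lipschitz derivative. Each also satisfies
\begin{equation}\label{eq:loss}
L'(x)^2\le2L(x),\qquad\ln\cosh x\le\phi(x):=L(x)-L(0)+x\le x^2/2 .
\end{equation}

We call a matrix \emph{centred} if every row has mean zero. Subtracting the row means changes neither risks nor rankings, and increases neither the rank nor the trace norm. We therefore take solutions of \eqref{eq:obj} to be centred.

\begin{definition}[Consistency rank]
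$K_L(k,\epsilon)$ is the least integer with the following property. For every instance there are $K\le K_L(k,\epsilon)$ and $\lambda\ge0$ such that \eqref{eq:obj} has a minimiser, and every minimiser satisfies $\AUC(S)\ge\AUC_k^*-\epsilon$.
\end{definition}

For comparison, the fourth loss of \cite{dcg}, the nonconvex sigmoid, needs no extra factors if the ranking may be randomised.

\begin{proposition}\label{prop:sigmoid}
Let $L(x)=-1/(1+e^{-x})$, and let $R(S)$ be within $\epsilon$ of the infimum of $R$ over matrices of rank at most $k$. If $Z$ has independent standard Gumbel entries, then $\E\AUC(S+Z)\ge\AUC_k^*-\epsilon$.
\end{proposition}
\begin{proof}
The difference of two independent Gumbel variables is logistic, so $\E\AUC(S+Z)=-R(S)$. For any $S^*$ we have $-R(xS^*)\to\AUC(S^*)$ as $x\to\infty$.
\end{proof}

\section{Consistency at Bounded Rank}\label{sec:upper}

We show that if a near-minimiser ranks worse than some matrix of rank $k$, then boundedly many additional factors lower its risk by a definite amount. This can only happen a bounded number of times.

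The argument controls most of the ROC curve. For a row $s$ of scores and $t\in(0,1)$, choose a threshold $z$ with $Q(s>z)\le t\le Q(s\ge z)$. Let $\pi_t$ equal $1$ on $\{s>z\}$ and $0$ on $\{s<z\}$, and on $\{s=z\}$ let it take the constant value that gives $\E_Q\pi_t=t$. The recall of user $i$ in the top fraction $t$ of the list is $\rec_{i,t}(s)=\E_{P_i}\pi_t$. Since $\int_0^1\pi_t(j)\,dt=Q(s<s_j)+\frac12Q(s=s_j)$, the AUC of this user is $\int_0^1\rec_{i,t}(s)\,dt$.

The additional factors come from a partition of the items into classes. Given a partition and a row $s$, call $h=h_0+h_1s$ \emph{admissible} if $h_0$ and $h_1$ are constant on each class and take values in $[-1,1]$, with $h_1=0$ unless $L$ is the square loss. Note that the exceptional set in the next lemma may carry any amount of $P_i$.

\begin{lemma}\label{lem:improve}
Let $\rho>0$ be smaller than a suitable absolute constant. Let $s$ be a centred row with $R_i(s)\le1/\rho$. Suppose that $\rec_{i,t}(s^*)\ge\rec_{i,t}(s)+\rho$ for a row $s^*$ and some $t\in[\rho,1-\rho]$, and let $z,z^*$ be the thresholds of $s,s^*$. Suppose also that $\sgn(s-z)$ and $\sgn(s^*-z^*)$ are constant on every class outside a union of classes $\cC$ with $Q(\cC)\le\rho^6$. Then $R_i(s+h)\le R_i(s)-\rho^{10}$ for some admissible $h$.
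\end{lemma}
\begin{proof}
Write $P=P_i$ and $d=s_p-s_q$, where $p\sim P$ and $q\sim Q$. The function $a_+(x)=-\E L'(x-s_q)$ is non-increasing and $a_-(x)=-\E L'(s_p-x)$ is non-decreasing. With $\Delta(h)=\E_P[a_+(s)h]-\E_Q[a_-(s)h]$, smoothness of $L$ gives
\[
R_i(s+xh)\le R_i(s)-x\Delta(h)+x^2(\E_Ph^2+\E_Qh^2).
\]
For admissible $h$ the last bracket is $O(1/\rho)$; for the square loss this follows from $\E_Ps^2+\E_Qs^2=\E d^2\le2+4R_i(s)$. If $\Delta(h)\ge\rho^4$, a step $x$ of order $\rho^5$ lowers the risk by $\Omega(\rho^9)$ and we are done. So assume that $\Delta(h)\le\rho^4$ for all admissible $h$. We derive a contradiction.

If an admissible $h$ is nonnegative on $\{s<z\}$ and nonpositive on $\{s>z\}$, monotonicity gives
\begin{equation}\label{eq:mono}
a_+(z)\E_Ph-a_-(z)\E_Qh\le\Delta(h)\le\rho^4 .
\end{equation}
Apply this to the function equal to $\pi_t^*-\pi_t$ outside $\cC$ and to $0$ on $\cC$, where $\pi_t^*$ is defined from $s^*$. Its $Q$-mean is at most $\rho^6$ in absolute value. Provided $a_+(z)>0$, we obtain
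\begin{equation}\label{eq:rec}
\rho\le\E_P(\pi_t^*-\pi_t)\le\frac{\rho^4+|a_-(z)|\rho^6}{a_+(z)}+P(\cC\cap\{s\le z\}).
\end{equation}

Consider first the square hinge and logistic losses, for which $a_\pm\ge0$. As $-L'\ge1$ on $(-\infty,0]$, we have $a_+(z)\ge Q(s\ge z)\ge\rho$. By \eqref{eq:loss}, $\E_Qa_-(s)^2\le2/\rho$, and hence $a_-(z)\le2/\rho$. Taking $h=\I(\cC)$ and using the Cauchy--Schwarz inequality,
\[
a_+(z)P(\cC\cap\{s\le z\})\le\rho^4+\E_Q[a_-(s)\I(\cC)]\le\rho^4+2\rho^{5/2}.
\]
The right side of \eqref{eq:rec} is therefore $O(\rho^{3/2})$, a contradiction.

For the square loss, $a_+(x)=1-x$ and $a_+(x)+a_-(x)=2-\E d$. From $\E d^2-\E d=\Delta(-s)\le\rho^4$ we get $\E d^2\le2$ and $\frac12\le2-\E d\le\frac52$. Both $Q(s\ge z)$ and $Q(s\le z)$ are at least $\rho$, so $z^2\le2/\rho$ and $|a_-(z)|\le2/\rho$. Next apply \eqref{eq:mono} to $h=-\I(A)$ with $A=\{s\ge z\}\setminus\cC$. This gives $a_+(z)(P(A)+Q(A))\ge Q(A)/2-\rho^4$, so $a_+(z)\ge\rho/5$. Finally take $h=(1-s)\I(\cC)$. Since $a_+a_-\le(a_++a_-)^2/4\le2$,
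\[
a_+(z)^2P(\cC\cap\{s\le z\})\le\E_P[a_+(s)^2\I(\cC)]\le\rho^4+2\rho^6 .
\]
The right side of \eqref{eq:rec} is now $O(\rho^2)$, again a contradiction.
\end{proof}

To find one partition which serves all users we use the following result.

\begin{theorem}[Halfspace containers, \cite{bkms}]\label{thm:cont}
For every finite $X\subset\mathbb{R}^r$ and $0<\eta\le1/2$ there is a family of $(r/\eta)^{O(r)}$ subsets of $X$, called containers, with the following property. The intersection of $X$ with any halfspace lies in a container which has at most $\eta|X|$ further points.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds for each of the three losses. Let $k\ge1$, $0<\epsilon<1/2$, and $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_K\le1/K$. For every instance there is a rank
\[
K\le\tow(\lceil C\epsilon^{-11}\rceil,k)
\]
with the following property. Let $S$ be feasible for \eqref{eq:obj} with $\lambda=\lambda_K$ and within $1/K$ of the infimum, and let $S^*$ have rank at most $k$. Then all but a fraction $\epsilon$ of the users satisfy
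\[
\rec_{i,t}(S_i)\ge\rec_{i,t}(S_i^*)-\epsilon\quad\mbox{for all }t\in[\epsilon,1-\epsilon].
\]
In particular, $\AUC(S)\ge\AUC_k^*-4\epsilon$.
\end{theorem}
\begin{proof}
Let $\rho$ be the smaller of $\epsilon/4$ and a small absolute constant. Put $K_0=\max(k,\lceil\rho^{-24}\rceil)$ and $K_{u+1}=\tow(3,K_u)$, and let $\Theta_u$ be the infimum of \eqref{eq:obj} at $(K_u,\lambda_{K_u})$. These values are non-increasing and lie in $[0,1]$. Hence $\Theta_u-\Theta_{u+1}\le\rho^{11}$ for some $u\le\rho^{-11}$. We take $K=K_u$, which obeys the stated bound.

Let $v_j$ and $v_j^*$ be item factors of $S$ and $S^*$. Apply Theorem \ref{thm:cont} with $\eta=\rho^6/8$ to the distinct points $(v_j,v_j^*,j)\in\mathbb{R}^{K+k+1}$. Put two items in the same class if they belong to the same containers. The number $M$ of classes is at most $2^{K^{O(K)}}$, so $K+(K+1)M\le K_{u+1}$. A class split by a halfspace lies in the container of that halfspace and in the container of its complement. Such classes therefore have total $Q$-mass at most $2\eta$. For any user and thresholds, the sets $\{s>z\}$, $\{s\ge z\}$, $\{s^*>z^*\}$ and $\{s^*\ge z^*\}$ are cut out by halfspaces. Thus the partition satisfies the hypothesis of Lemma \ref{lem:improve}.

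Suppose that the recall inequality fails for more than a fraction $\epsilon$ of the users. As $R(S)\le2$, at most a fraction $2\rho$ have $R_i(S)>1/\rho$. Lemma \ref{lem:improve} then applies to a fraction at least $2\rho$. Collect their corrections in a matrix $Z$ whose other rows are zero, so that $R(S+Z)\le R(S)-2\rho^{11}$. On the columns of one class $Z$ has rank at most $K+1$, so $\rank Z\le(K+1)M$. Also $\|Z\|_2=O(1)$, because $\|S\|_2=O(1)$ for the square loss. Therefore $\lambda_{K_{u+1}}\|Z\|_*=O(K_{u+1}^{-1/2})$ and
\[
\Theta_{u+1}\le\Theta_u+1/K-2\rho^{11}+O(K_{u+1}^{-1/2})<\Theta_u-\rho^{11}.
\]
This contradicts the choice of $u$. The statement about AUC follows by integrating over $t$ and averaging over users.
\end{proof}

\section{Lower Bounds on the Rank}\label{sec:lower}

We now build instances on which the search over $K$ and $\lambda$ fails for a very long time. The users are divided into groups. In most groups an ordering by one item attribute is nearly optimal, because the rest of the preference signal has a small $L^1$ norm. The low rank part of this remainder is nevertheless large. A factorisation which can represent the low rank part, but not the terms that nearly cancel it, fits that part and spoils the ordering. We call such a group a \emph{trap}. We arrange many traps so that every rank in a long range falls into one of them, and so that this costs more than can be gained in all the other groups together.

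\subsection{Freeing a Factor}

Under a rank constraint the groups compete for factors. Our first lemma shows that one factor out of many can be released cheaply. Call $S$ \emph{tame} if it is centred and $R_i(S)\le L(0)$ for all $i$. Every centred minimiser of \eqref{eq:obj} is tame, since setting a row to zero increases neither the rank nor the trace norm.

Suppose that $P_i\ge Q/2$ for all $i$. Using $L(x)+L(-x)\ge|x|$ and Jensen's inequality, a centred row satisfies $\|S_i\|_1\le4R_i(S)$. Hence minimisers exist, and every row of a tame matrix has $\|S_i\|_1\le4$.

\begin{lemma}\label{lem:drop}
Suppose that $P_i\ge Q/2$ for all $i$ and $\frac1m\sum_iP_i\le2Q$. For every tame $S$ of rank $r\ge1$ there is a tame $S'$ of smaller rank with $\|S'\|_*\le\|S\|_*$ and
\[
\frac1m\sum_i\max\big(0,R_i(S')-R_i(S)\big)=O(r^{-1/8}).
\]
\end{lemma}
\begin{proof}
Each step below multiplies the matrix by an orthogonal projection, so the rank and trace norm never increase.

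First set to zero the columns whose mean absolute entry exceeds $r^{1/8}$, and call the result $X$. These columns form a set $J$ with $Q(J)\le4r^{-1/8}$. As the rows of $S$ are centred, Jensen's inequality gives $\E_{q\sim Q}L(-S_{iq})\le2R_i(S)$ and $\E_{p\sim P_i}L(S_{ip})\le R_i(S)$. Thus $R_i$ rises by at most $3P_i(J)+Q(J)$, whose mean is $O(r^{-1/8})$.

If $X$ still has rank $r$, let $\Pi$ be the projection onto its row space and choose $j$ with $\Pi_{jj}\ge r/n$. The vector $v=\Pi e_j/\Pi_{jj}$ has $\E_Qv^2\le1/r$. Projecting the rows orthogonally to $v$ lowers the rank and subtracts $X_{ij}v$ from row $i$. Set to zero the rows with $|X_{ij}|>r^{1/4}$. They form a fraction at most $r^{-1/8}$ and their new risk is $L(0)$. On the other rows a score difference changes by $y=-X_{ij}(v_p-v_q)$, whose mean square over $i,p,q$ is $O(r^{-1/2})$. By \eqref{eq:loss}, $L(x+y)\le L(x)+|y|\sqrt{2L(x)}+y^2/2$, so these rows contribute a mean increase of $O(r^{-1/4})$.

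Finally, centre the rows and set to zero any row whose risk exceeds $L(0)$.
\end{proof}

\subsection{The Construction}

Let $D$ be an integer larger than a suitable absolute constant. Put $c_0=(800\cdot3^{150})^2$, $T=2^D$ and
\[
\alpha=2^{-c_0D},\quad\gamma=4^{-D}\alpha,\quad\beta=10^{-D}\gamma,\quad\gamma'=200^{-D}\gamma,\quad\delta=(\gamma')^{100}.
\]
Fix an absolute integer $\ell_1$ such that $2^{\ell_1}\ge c_0$ and $N_1:=2^{\ell_1D}\ge\delta^{-140}$. Define
\[
N_{t+1}=N_t^2,\qquad M_1=N_1,\qquad M_{t+1}=\big\lceil2^{\sqrt{M_t}}\big\rceil.
\]

There are $\Gamma\le2T+1$ groups of users: one \emph{base group}, $T$ \emph{bounded traps} and, only for the tower bound with the square loss, $T$ \emph{tailed traps}. Items are all tuples of the item coordinates introduced below, so these coordinates are independent under $Q$. The users of a group are all tuples of its user coordinates, duplicated so that the groups have equal size. One item coordinate, $\zeta$, is shared by all groups. It ranges over $\lceil1/\delta\rceil$ equally spaced points from $-1/2$ to $1/2$.

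We write $P_i(j)=(1+g_{ij})/n$, where $g$ is centred. In each group we specify $g$, a low rank matrix $f$, and the rows of a competitor $S^*$. When we work in one group, inner products, norms and risks are averaged over that group.

\subsubsection*{The base group}
Let $r=150\ell_1+2$, let $\pp$ be a prime in $[2^D,2^{D+1}]$ and let $Y=r\pp^2\le5^D$. Items have coordinates $e\in\{0,1\}$, $z\in\{0,\dots,\pp-1\}^r$ and $z_0\in\{0,\dots,Y-1\}$. Users have coordinates $h\in\{0,\dots,\pp-1\}^r$ and $h_0\in\{1,\dots,\pp\}$. With the integer $w=z_0-h^Tz-h_0$ and congruences modulo $\pp$, set
\begin{gather*}
H=e\,\big(\I(w\equiv0)-\I(w\equiv-1)\big),\\
g=\delta(\gamma'\zeta+\beta H),\qquad f=\delta\gamma'\zeta,\qquad S^*=e\,(w+\tfrac12).
\end{gather*}
For $u\not\equiv0$ the matrix $\exp(2\pi\mathrm{i}uw/\pp)$ is a Fourier matrix up to phases and repetition of rows and columns, and has operator norm $\pp^{-r/2}$. Expanding $H$ in these characters gives $\|H\|_\op\le2\pp^{-r/2}\le N_1^{-75}$.

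\subsubsection*{Bits}
A \emph{bit of length $\ell$} is the sign matrix $\xi=\sigma\tau(-1)^{x^Ty}$, where the user coordinates $(\sigma,x)$ and the item coordinates $(\tau,y)$ range over $\{\pm1\}\times\{0,1\}^\ell$. A trap uses $D$ blocks of $c$ bits $\xi_{a,l}$, $a\le D$, $l\le c$, each with its own coordinates. In any fixed row, and in any fixed column, the bits are independent uniform signs. The entrywise product $\chi_I$ of a set $I$ of bits is a Hadamard matrix up to signs and repetition. Hence
\begin{equation}\label{eq:char}
\rank\chi_I=2^{\ell|I|},\qquad\|\chi_I\|_\op=2^{-\ell|I|/2}.
\end{equation}
Every function of the bits has a Fourier expansion in the $\chi_I$. All products of such functions are entrywise. In every trap we put
\[
G_a=\frac1{\sqrt c}\sum_{l=1}^c\xi_{a,l},\qquad F=\alpha\prod_{a=1}^DG_a,\qquad f=\delta(\gamma\zeta+F),\qquad S^*=\zeta .
\]
Thus $\rank f\le1+(c2^\ell)^D$. The Paley--Zygmund inequality gives $|G_a|\ge1/2$ with probability at least $1/6$. So in every row $F$ is symmetrically distributed and
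\begin{equation}\label{eq:large}
Q(F\ge2\gamma)\ge6^{-D}/2 .
\end{equation}
Over all groups, $S^*$ has rank at most $k_0:=r+3$, an absolute constant.

\subsubsection*{Bounded traps}
The $t$th bounded trap has $c=c_0$ and $2^{\ell D}=N_t$. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^d$ on the complex unit circle, by Bernstein's growth inequality. Its coefficients are therefore at most $3^d$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $3^{150D}$, with $\int u^d\,d\nu(u)=\I(d=D)$ for $0\le d\le150D$. With independent uniform signs $\omega_1,\dots,\omega_D$, set
\[
H=\alpha c^{-D/2}\,\E_\omega\Big[\omega_1\cdots\omega_D\int\prod_{a,l}(1+u\omega_a\xi_{a,l})\,d\nu(u)\Big],\qquad g=\delta(\gamma\zeta+H).
\]
Each product under the integral is a probability density, so $\|H\|_1\le800^{-D}\alpha=\gamma'$. The coefficient of $\chi_I$ in $H$ is $\alpha c^{-D/2}\int u^{|I|}d\nu$ if $I$ meets every block in an odd number of bits, and is zero otherwise. Hence $H-F$ contains only terms with $|I|>150D$. There are $2^{cD}$ coefficients, each at most $\alpha$ in absolute value, so their absolute sum is at most $1$. Thus $|H|,|F|\le1$, and by \eqref{eq:char}
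\begin{equation}\label{eq:bounded}
\|H\|_\op\le N_t^{-1/2},\qquad\|H-F\|_\op\le N_t^{-75},\qquad\rank f\le2N_t^2 .
\end{equation}

\subsubsection*{Tailed traps}
The $t$th tailed trap has $c=M_t^{30D}$ and $c^6\le2^\ell\le2c^6$, so $\rank f\le M_t^{D^3}$. Let $\psi(x)=\sgn(x)\I(|x|\ge800)$ and $\kappa=\E[G_1\psi(G_1)]$. By the central limit theorem $\kappa\ge2^{-c_0}$ when $D$ is large. For $u\in[-1,1]^D$ let $W_u=\prod_{a,l}(1+u_a\xi_{a,l})$, and let $W$ be the mean of $W_u$ over uniform $u$. With $\mu=c^{-D-1}$, set
\[
H=\alpha\kappa^{-D}\prod_{a=1}^D\psi(G_a),\qquad g=\delta(\gamma\zeta+H)+\mu(W-1).
\]
Again $|H|\le1$, and $\|H\|_1\le\gamma'$ because $\kappa\ge800\,\E|\psi(G_1)|$. Only sets meeting every block in an odd number of bits occur in $H$, and the terms with $|I|=D$ sum to $F$. By \eqref{eq:char},
\begin{equation}\label{eq:level}
\sum_{|I|=d}\|\chi_I\|_\op\le(cD)^dc^{-3d}\le c^{-d}.
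\end{equation}
In particular $\|H\|_\op$ and $\|W-1\|_\op$ are at most $2/c$. The term $\mu W$ has a negligible effect on the AUC. Its purpose is to place a little mass where polynomials of degree above $D$ in the $G_a$ are huge, so that the square loss penalises them.

\subsubsection*{Common properties}
In every group $g\ge-3\delta$ and the column means of $g$ are at most $2\delta$, so Lemma \ref{lem:drop} applies. Let $B(S)$ be the mean of $\phi(S_{ip}-S_{iq})$ over users, $p\sim P_i$ and $q\sim Q$. Then
\begin{equation}\label{eq:risk}
R(S)=L(0)-\ip gS+B(S).
\end{equation}
In every group $\ip{g-f}{f}=0$. (For the tail this holds because the coefficients of $W$ vanish on sets meeting a block in an odd number of bits.) By \eqref{eq:loss}, $B(f/2)\le(1+2\delta)\|f\|_2^2/4$, with an extra term of at most $\mu\max|f|^2\le1/c$ in a tailed trap. As $\|f\|_2\le2\delta$, every group satisfies
\begin{equation}\label{eq:cand}
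R(f/2)\le L(0)-\|f\|_2^2/4+O(\delta^3).
\end{equation}
Finally, let $f^\circ$ be the rank one matrix equal to $\delta\gamma'\zeta$ on the base group and to $\delta\gamma\zeta$ on the traps. Over all users, the estimates above give, for $0\le x\le1$,
\begin{equation}\label{eq:global}
\|g-f^\circ\|_\op\le\delta^{70},\quad\ip{g-f^\circ}{f^\circ}=0,\quad B(xf^\circ/2)\le\|xf^\circ\|_2^2/4+O(\delta^3).
\end{equation}

\subsection{Behaviour of Minimisers}

From now on $\E$ averages over a uniform user in the group under discussion and two independent \emph{uniform} items $p,q$. We write $d_S=S_{ip}-S_{iq}$. The AUC of a group is then $\frac12+\frac12\E[g_{ip}\sgn d_S]$. We first check that one failing group is enough.

\begin{lemma}\label{lem:auc}
We have $\AUC(S)\le\AUC(S^*)-\delta^2$ in each of the following cases:
\begin{enumerate}[(a)]
\item in some trap, $\E|d_S-d_f/2|=O(\delta^{3/2})$;
\item in the base group, $S=0$ or $\E|xd_S-d_\zeta|\le\delta^{1/10}$ for some $x>0$.
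\end{enumerate}
\end{lemma}
\begin{proof}
In a trap $\|g-\delta\gamma\zeta\|_1\le2\delta\gamma'$, so the AUC of $S$ exceeds that of $S^*$ by at most
\begin{equation}\label{eq:gain}
2\delta\gamma'-\frac{\delta\gamma}4\,\E\big[|d_\zeta|-d_\zeta\sgn d_S\big].
\end{equation}
The integrand is nonnegative, so the traps together gain at most $4T\delta\gamma'=4\cdot100^{-D}\delta\gamma$.

Now fix a base user. On the items $j$ with $e=1$, the quantity $\E_q\sgn(S^*_{ij}-S^*_{iq})$ is a non-decreasing function $\varrho(w)\in[-1,1]$. Half of all items have score zero, so $\varrho(0)-\varrho(-1)\ge1$. Fix $z$, and pair each $z_0$ having $w\equiv0$ with $z_0-1$ modulo $Y$. One pair has $w=0,-1$, since $1\le h^Tz+h_0\le Y-1$. A pair contributes negatively to $\sum_{z_0}H\varrho$ only if it wraps around, which requires $h^Tz+h_0\equiv0$. Hence $\E[H\varrho]\ge(1-2/\pp)/(2Y)$. As $S^*$ is independent of $\zeta$, its AUC on the base group is at least
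\[
\tfrac12+\delta\beta/(8Y)\ge\tfrac12+50^{-D}\delta\gamma/8 .
\]
No matrix exceeds this by more than $\|g\|_1\le2\cdot10^{-D}\delta\gamma$.

In case (a), consider the event that $F_{ip}\ge2\gamma$, $F_{iq}\le0$ and $d_\zeta\le-1/2$. By \eqref{eq:large} it has probability $\Omega(6^{-D})$, and on it $d_f\ge\delta\gamma$. By Markov's inequality, $d_S>0$ on this event except with probability $O(\delta^{1/2}/\gamma)$. So \eqref{eq:gain} is $-\Omega(6^{-D}\delta\gamma)$ for this trap, which outweighs all the gains.

In case (b) with $S\ne0$, the signs of $d_S$ and $d_\zeta$ differ with probability at most $\Pr(|d_\zeta|\le\delta^{1/20})+\delta^{1/20}\le\gamma'$. Since $\E[H_{ip}\sgn d_\zeta]=0$, the AUC of $S$ on the base group is at most $\frac12+2\delta\gamma'$. The same holds if $S=0$. The loss on this group is $\Omega(50^{-D}\delta\gamma)$, which outweighs the gains in the traps.

In both cases the mean loss over the $\Gamma$ groups is $\Omega(100^{-D}\delta\gamma)$, which exceeds $\delta^2$.
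\end{proof}

The next lemma turns a bound on the risk into closeness of scores.

\begin{lemma}\label{lem:close}
Let $S$ and $f'$ be centred matrices on one group or on all users. Assume that $|f'|\le2\delta$, or that $L$ is the square loss and $\|f'\|_2\le2\delta$. If
\[
-\ip{f'}S+(1-O(\delta))B(S)\le-\|f'\|_2^2/4+O(\delta^3),
\]
then $\E|d_S-d_{f'}/2|=O(\delta^{3/2})$.
\end{lemma}
\begin{proof}
As $g\ge-3\delta$, we have $B(S)\ge(1-3\delta)\E\phi(d_S)$. For the square loss $\E\phi(d_S)=\|S\|_2^2$. The hypothesis then gives $\|S-f'/2\|_2^2\le O(\delta)\|S\|_2^2+O(\delta^3)$, and hence $\|S-f'/2\|_2^2=O(\delta^3)$.

Otherwise put $y=d_{f'}/2$, so that $|y|\le2\delta$, $\ip{f'}S=\E[yd_S]$ and $\|f'\|_2^2/4=\E y^2/2$. By \eqref{eq:loss}, for some $\vartheta=1-O(\delta)$,
\[
\E\big[\vartheta\ln\cosh d_S-yd_S+y^2/2\big]\le O(\delta^3).
\]
As a function of $d_S$, the integrand is convex. It is minimised at $x_0=y+O(\delta^2)$, where its value is at least $-O(\delta^3)$, and its second derivative is $\Omega(1)$ on $[x_0-1,x_0+1]$. Therefore $\E\min(|d_S-x_0|^2,|d_S-x_0|)=O(\delta^3)$, and the Cauchy--Schwarz inequality completes the proof.
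\end{proof}

For the rest of the section $S$ is a centred minimiser of \eqref{eq:obj}. We combine the two parameters into the \emph{budget}
\[
b=\max\big(1,\min(K,1/\lambda)\big),
\]
where $1/0=\infty$. When the budget is large, $S$ does essentially as well as $f/2$ in a given group.

\begin{lemma}\label{lem:exchange}
Suppose that $\rank f\le A$ in a group $\G$ and $b\ge(A/\delta^5)^8$. Then, in that group, $R(S)\le L(0)-\|f\|_2^2/4+O(\delta^3)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:drop} until the rank is at most $K-A$. This takes at most $A$ steps, each at a rank above $K/2$. Then replace the rows of $\G$ by $f/2$. The result is feasible, and its trace norm is at most $\|S\|_*+\sqrt A$. By optimality of $S$, the risk of $S$ on $\G$ exceeds that of $f/2$ by at most $\Gamma\cdot O(AK^{-1/8}+\lambda\sqrt A)=O(\delta^3)$. Now use \eqref{eq:cand}.
\end{proof}

When the budget is not too large, $S$ cannot exploit $g-f$. We say that a matrix $Z$ on one group, or on all users, is \emph{hidden} if $|\ip ZS|\le O(\delta^3)+O(\delta)B(S)$ there.

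\begin{lemma}\label{lem:hidden}
\begin{enumerate}[(a)]
\item $Z$ is hidden if $\|Z\|_\op\le\delta^5b^{-3/2}$ and either $|Z|\le2\delta$ or $L$ is the square loss.
\item For the square loss, $g-f$ is hidden in the $t$th tailed trap if $b\le2^{M_t/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Over all users $\lambda\|S\|_*\le L(0)\le1$, and restriction to a group increases the normalised trace norm by a factor of at most $\sqrt\Gamma$. For the square loss, tameness gives
\begin{equation}\label{eq:sq}
\E_{p\sim P_i}S_{ip}^2+\E_{q\sim Q}S_{iq}^2\le4\quad\mbox{for all }i,
\end{equation}
so $\|S\|_*\le2\sqrt K$ on any set of users. Hence $\|S\|_*\le b/\delta$ on the users in question whenever $1/\lambda\le K$ or $L$ is the square loss. This proves (a) in those cases.

In the remaining case of (a), $b=K$ and $|Z|\le2\delta$. By Auerbach's lemma the row space of $S$ has a basis $(v_l)$ with $\|v_l\|_1=1$ in which the coordinates of any vector are bounded by its $L^1$ norm. Thus $|S_{ij}|\le4\sum_l|v_l(j)|$. Let $J$ be the set of columns with $\sum_l|v_l(j)|>K\delta^{-2}$, so that $Q(J)\le\delta^2$. The part of $S$ outside $J$ has trace norm at most $4K^{3/2}\delta^{-2}$ and contributes $O(\delta^3)$ to $\ip ZS$. Since $|x|\le1+\ln\cosh x$, the part on $J$ contributes at most $2\delta(\delta^2+\E\ln\cosh S_{ip})$. By Jensen's inequality and \eqref{eq:loss}, $\E\ln\cosh S_{ip}\le\E\ln\cosh d_S\le2B(S)$. This proves (a).

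For (b), write $M=M_t$, so that $\|S\|_*\le2^{M/2}$ in the trap. As $1+g\ge\mu W$, inequality \eqref{eq:sq} gives $\ip W{S^2}\le4/\mu$, where $S^2$ is the entrywise square. In particular $\mu|\ip{W-1}S|\le2\sqrt\mu\le\delta^3$. It remains to bound $\ip{H-F}S$.

Say that $I$ has type $\mathbf d=(d_1,\dots,d_D)$ if it contains $d_a$ bits of block $a$. Write $|\mathbf d|=\sum_ad_a$, and let $s_{\mathbf d}$ be the sum of $\ip{\chi_I}S$ over the sets of type $\mathbf d$. Consider the polynomial
\[
\Phi(u)=\ip{W_u}S=\sum_{\mathbf d}s_{\mathbf d}\,u_1^{d_1}\cdots u_D^{d_D}.
\]
Each $W_u$ is a probability density, so the mean of $\Phi^2$ on $[-1,1]^D$ is at most $\ip W{S^2}\le4/\mu$. By \eqref{eq:level}, $\sum_{|\mathbf d|>M}|s_{\mathbf d}|\le2^{-M/2}$. The part of $\Phi$ of degree at most $M$ therefore has root mean square at most $3\mu^{-1/2}$. Expansion in Legendre polynomials bounds its supremum by $(M+1)^D$ times this. By the Markov inequality for polynomials, each partial derivative increases the supremum by a factor of at most $M^2$. Hence
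\[
|s_{\mathbf d}|\le3\mu^{-1/2}(M+1)^DM^{2|\mathbf d|}\qquad(|\mathbf d|\le M).
\]
The Fourier coefficient $\hat H(\mathbf d)$ depends only on the type and is at most $1$ in absolute value. For $|\mathbf d|\le M$, Parseval's identity gives
\[
|\hat H(\mathbf d)|\le\prod_a\binom c{d_a}^{-1/2}\le(M/c)^{|\mathbf d|/2}.
\]
All types in $H-F$ have $|\mathbf d|\ge D+2$, and each degree up to $M$ has at most $(M+1)^D$ types. Using $\mu=c^{-D-1}$ and $c=M^{30D}$,
\begin{align*}
|\ip{H-F}S|&\le2^{-M/2}+3\mu^{-1/2}(M+1)^{2D}\sum_{d\ge D+2}\big(M^{5/2}c^{-1/2}\big)^d\\
&\le2^{-M/2}+6(M+1)^{2D}M^{5(D+2)/2}c^{-1/2}\le1/M\le\delta^3.\qedhere
\end{align*}
\end{proof}

\subsection{Tower and Doubly Exponential Bounds}

We can now assemble the pieces.

\begin{theorem}\label{thm:lower}
There are absolute constants $k_0,c_1,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.
\begin{enumerate}[(i)]
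\item Let $L$ be the square loss and $\Lambda=\tow(\lfloor\epsilon^{-c_1}\rfloor)$. There is an instance on which, for all $K\ge1$ and $\lambda\ge0$ with $K\le\Lambda$ or $\lambda\ge1/\Lambda$, every minimiser $S$ of \eqref{eq:obj} satisfies
\[
\AUC(S)\le\AUC^*_{k_0}-\epsilon .
\]
\item The same holds for the square hinge and logistic losses with $\Lambda=2^{2^{\epsilon^{-c_1}}}$.
\item For each of the three losses and every $K\ge1$ and $\lambda\ge0$, there is an instance on which every minimiser satisfies $\AUC(S)\le\AUC^*_{k_0}-\epsilon_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the instance above, with the tailed traps included only for (i), and show that Lemma \ref{lem:auc} applies throughout a long range of budgets.

\emph{Budgets $b\le\delta^{-40}$.} We work over all users. Let $\sigma=\|f^\circ\|_2$, which is also the operator norm and the trace norm of $f^\circ$. Note that $\Omega(\delta\gamma)\le\sigma\le\delta$.

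Suppose first that $\lambda\ge(1-\delta^{1/4})\sigma$. From $\theta_\lambda(S)\le\theta_\lambda(0)$ and \eqref{eq:risk} we have $\lambda\|S\|_*\le\ip gS$. Then \eqref{eq:global} gives
\[
\ip{f^\circ}S\ge(\lambda-\delta^{70})\|S\|_*\ge(1-2\delta^{1/4})\sigma\|S\|_2 .
\]
So either $S=0$, or $\sigma S/\|S\|_2$ is within $2\delta^{1/8}\sigma$ of $f^\circ$ in $L^2$. Restrict to the base group and divide by $\delta\gamma'$. The resulting error in case (b) of Lemma \ref{lem:auc} is $O(\Gamma\delta^{1/8}/\gamma')\le\delta^{1/10}$, as required.

Otherwise put $f'=(1-\lambda/\sigma)f^\circ$. By \eqref{eq:global} and Lemma \ref{lem:hidden}(a), $g-f^\circ$ is hidden. Also $\lambda\|S\|_*\ge(\lambda/\sigma)\ip{f^\circ}S$. Comparing $S$ with the rank one matrix $f'/2$,
\begin{align*}
-\ip{f'}S+(1-O(\delta))B(S)-O(\delta^3)&\le\theta_\lambda(S)-L(0)\\
&\le\theta_\lambda(f'/2)-L(0)\le-\|f'\|_2^2/4+O(\delta^3).
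\end{align*}
Thus Lemma \ref{lem:close} applies. On the base group $f'$ is a multiple of $\zeta$ with coefficient at least $\delta^{5/4}\gamma'$. So case (b) holds with error $O(\Gamma\delta^{1/4}/\gamma')\le\delta^{1/10}$.

\emph{Larger budgets.} Suppose that, in some group, Lemma \ref{lem:exchange} applies and $g-f$ is hidden. Then \eqref{eq:risk} and Lemma \ref{lem:close} give $\E|d_S-d_f/2|=O(\delta^{3/2})$ in that group. In a trap this is case (a) of Lemma \ref{lem:auc}, and in the base group it implies case (b). By Lemma \ref{lem:hidden} and the rank and operator norm bounds of the construction, both conditions hold in the following ranges:
\[
\begin{array}{ll}
\delta^{-40}\le b\le N_1^{24}&\mbox{base group,}\\[2pt]
N_t^{24}\le b\le N_t^{48}&\mbox{$t$th bounded trap,}\\[2pt]
M_t^{D^4}\le b\le2^{M_t/4}&\mbox{$t$th tailed trap.}
\end{array}
\]
There are no gaps between them, because $N_t^{48}=N_{t+1}^{24}$, $M_1^{D^4}\le N_T^{48}$ and $M_{t+1}^{D^4}\le2^{M_t/4}$.

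Hence $\AUC(S)\le\AUC^*_{k_0}-\delta^2$ for all budgets up to $N_T^{48}\ge2^{2^T}$. With the tailed traps this extends to budgets up to $2^{M_T/4}$. The numbers $x_t=M_t^{1/4}$ satisfy $x_{t+1}\ge2^{x_t}$, so $2^{M_T/4}\ge\tow(T)$. Now $\delta$ is the $D$th power of an absolute constant and $T=2^D$. Taking the largest $D$ with $\delta^2\ge\epsilon$ gives $T\ge\epsilon^{-c_1}$, which proves (i) and (ii).

For (iii), fix one sufficiently large $D$, take $\epsilon_0\le\delta^2$ and omit the tailed traps. If the given budget exceeds $N_T^{48}$, replace the parameter $N_T$ of the last trap by some $N=2^{\ell D}$ with $\ell\ge\ell_1$ and $N^{24}\le b\le N^{48}$. The argument above applies to this trap unchanged.
\end{proof}

Theorem \ref{thm:upper} with $\lambda_K=1/K$ and accuracy $\epsilon/4$, together with Theorem \ref{thm:lower} at accuracy $2\epsilon$, gives our answer to the question in the title.

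\begin{corollary}
For every fixed $k\ge k_0$, as $\epsilon\to0$,
\[
\begin{array}{ll}
K_L(k,\epsilon)=\tow\big(\epsilon^{-\Theta(1)}\big)&\mbox{square loss,}\\[3pt]
2^{2^{\epsilon^{-\Omega(1)}}}\le K_L(k,\epsilon)\le\tow\big(\epsilon^{-O(1)}\big)&\mbox{square hinge and logistic losses.}
\end{array}
\]
\end{corollary}

Theorem \ref{thm:lower} also covers the convex trace norm relaxation, in which $K$ is unrestricted. On our instances that method needs $\lambda<1/\Lambda$. Part (iii) shows that the rank in Theorem \ref{thm:upper} has to depend on the instance, so model selection cannot be dispensed with.

\section{Related Work}

Pairwise surrogates for matrix factorisation were popularised by BPR \cite{rendle}, and our objective and losses follow \cite{dcg}. Consistency over all measurable scoring functions was studied in \cite{clv,gjzz,gz}, and \cite{agarwal} gives surrogate regret bounds. These results compare a scoring function with the unrestricted optimum. Bounds relative to a hypothesis class are given in \cite{mmz}; they contain minimisability gaps, which need not be small under a rank constraint. For collaborative ranking, Park et al.\ \cite{park} bound the excess surrogate risk over a trace norm ball. None of these results compares the AUC of a surrogate minimiser with $\AUC_k^*$ for arbitrary distributions.

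In classification, it is known that convex surrogates can fail over a fixed linear class \cite{ls,blss}. The closest lower bound to ours is that of Daniely, Linial and Shalev-Shwartz \cite{dls}. They show that convex methods with a fixed kernel or feature map need exponential complexity to approximate the best large margin halfspace, and they also exploit the slow variation of low degree polynomials. In our setting the features are learned, and one instance has to defeat every choice of rank and regularisation in a long range.

The pigeonhole step in Theorem \ref{thm:upper} is the energy increment argument of regularity lemmas. B{\l}asiok et al.\ \cite{bghkn} used it to show that minimising the squared loss over neural networks gives multicalibration for all but a bounded number of network sizes. Multicalibration in turn gives guarantees for other losses \cite{gkrsw}. Lemma \ref{lem:improve} and the containers of \cite{bkms} let us use this idea for a discontinuous ranking criterion, with unbounded factors and with positives that may be concentrated on a negligible part of the catalogue. Placing obstructions at widely separated scales, to show that an energy increment bound cannot be avoided, goes back to Gowers \cite{gowers}.

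The traps use tools from communication complexity. Composition with inner product bits, which turns degree into rank, is the block composition or pattern matrix method \cite{sz,sherstov}. Symmetrisation followed by the Markov inequality for polynomials follows \cite{ns}. The base group is in the spirit of separations between sign rank and discrepancy \cite{hhl}.

\section{Conclusion}

With uniform negatives, minimising the square, square hinge or logistic surrogate and tuning the rank matches the best rank $k$ AUC up to $\epsilon$, at a rank bounded independently of the size of the rating matrix. In the worst case that rank is at least doubly exponential in a power of $1/\epsilon$, and for the square loss it is of tower type. The sigmoid loss with randomised ranking needs only $k$ factors. Classical consistency treats these four losses alike and does not reveal this difference.

Several questions remain. For the square hinge and logistic losses there is a gap between our bounds. These losses do not penalise very large scores on positive items, so the tailed traps do not apply. We do not know whether $k_0$ can be reduced to one. We have also not treated sampling error, the iterates of stochastic gradient descent, or the concave rank weighting of \cite{dcg}.

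\end{document}
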